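\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The price of width in online learning: optimal learning curves of widened soft committee machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a constant learning rate, surplus hidden units can raise the generalisation error of online stochastic gradient descent (SGD). Do they still cost anything when the number of samples is fixed and the learning-rate schedule is chosen optimally? We answer this question for the differential equations that describe two-layer teacher-student learning at large input dimension. The student is obtained from a small network in the teacher's basin of attraction by splitting each hidden unit into $Z$ slightly perturbed copies with fixed output weight $1/Z$. With $\alpha$ samples per input dimension, a single schedule reaches error $O(1/\alpha)$ uniformly in $Z$ for every smooth non-linear activation with bounded derivatives outside the error-function family. The same holds for ReLU students started near the teacher, or from small random weights if the teacher has one unit. The error function is a true exception. Its optimal error is of order $\min(Z/\alpha,1/Z)$ for $2\le Z\le\alpha$, a double descent that no schedule removes. For smooth activations in the permutation-symmetric case, under a small cap on the learning rate, we also find the exact leading constant of the optimal learning curve at each width.
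\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are routinely given many more hidden units than their task requires, and the surplus seems to do little harm~\cite{Zhang}. Whether SGD can make this surplus free is a basic question in the theory of learning.

The teacher-student setup turns it into a calculation. A student with $K$ hidden units learns from a teacher with $M$ units whose outputs carry noise of variance $\sigma^2$, so the surplus is $L=K-M$. Goldt, Advani, Saxe, Krzakala and Zdeborov\'a~\cite{Goldt} found that online SGD with a small constant learning rate $\eta$ settles at a generalisation error $\epsilon_g\sim\eta\sigma^2L$. They pointed out that a smaller learning rate offsets this growth but consumes more data, and they left the trade-off between learning rate and network size open. For a single pass through $\alpha N$ samples in dimension $N$, the quantity that decides the matter is
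\begin{equation}\label{eq:opt}
\epsilon^{\mathrm{opt}}(\alpha,K)\equiv\inf_{\text{schedules }\eta(\cdot)}\epsilon_g(\alpha).
\end{equation}
We ask whether it keeps the rate $1/\alpha$ of a student of the right size, and how it depends on $K$.

\textbf{Main contributions.} We study~\eqref{eq:opt} for the equations of motion of the limit $N\to\infty$. Our students have $K=ZM$ units with fixed output weights $1/Z$. They start as $Z$ slightly perturbed copies of an $M$-unit network in the teacher's basin of attraction. For $M=1$ and activations such as $\tanh$, this includes ordinary small random initialisation.
\begin{enumerate}
\item \emph{Width costs at most a constant factor} (Theorem~\ref{thm:free}). For every smooth non-linear activation with bounded derivatives outside the error-function family, one schedule gives $\epsilon_g\le C/\alpha$ with $C$ independent of $K$. This also holds for the ReLU networks of~\cite{Goldt}, if the copied network is close to the teacher or if $M=1$ and the start is small and random.
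\item \emph{The error function shows double descent} (Theorem~\ref{thm:erf}). Here $\epsilon^{\mathrm{opt}}\asymp\min(Z/\alpha,1/Z)$ for $2\le Z\le\alpha$. The peak has height of order $\alpha^{-1/2}$ and lies at $K\asymp\sqrt\alpha$. The lower bound holds for all schedules, however large the learning rate.
\item \emph{The optimal learning curve has a closed form} (Theorem~\ref{thm:exact}). For smooth activations, a permutation-symmetric teacher and start, and a small cap on $\eta$,
\begin{equation}\label{eq:main}
\epsilon^{\mathrm{opt}}(\alpha,K)\sim\frac{\sigma^2}{2\alpha}\Bigl(\sqrt S+\sqrt{\Pi}\Bigr)^2
\qquad(\alpha\to\infty).
\end{equation}
The constant $S$ does not depend on $K$. The price of width $\Pi$ equals $L$ for the error function and is bounded in $L$ for the smooth activations of item~1.
\end{enumerate}

The equations of motion are due to Biehl and Schwarze~\cite{Biehl} and Saad and Solla~\cite{Saad}. Optimal learning rates were studied within them by Saad and Rattray~\cite{Rattray}, and optimal annealing at a non-degenerate minimum by Leen, Schottky and Saad~\cite{Leen}. Students in which several units share one teacher unit appear in~\cite{Goldt2}. The closest earlier work is that of Richert, Worschech and Rosenow~\cite{Richert}. They used the normalised output that we adopt, showed that a soft mode slows noiseless learning to a power law, and studied label noise numerically at a constant learning rate. Xu and Du~\cite{Xu} proved a related slowdown for gradient descent with a single ReLU teacher. At degenerate minima of this kind, general guarantees for SGD are slower than $1/\alpha$~\cite{Fatkhullin}. Optimal schedules have recently been found for models that are linear in their parameters~\cite{Bordelon,Li}, and the constant $S$ comes from the same variational argument. We know of no earlier width-independent $1/\alpha$ bound for this problem, and of no earlier determination of how the optimum over all schedules depends on the width.

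Sec.~\ref{sec:setup} defines the model and Sec.~\ref{sec:results} states and explains the theorems. Sec.~\ref{sec:discussion} discusses their scope, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Setup}\label{sec:setup}

\subsection{The teacher supplies a fixed number of noisy samples}

Inputs $x\in\mathbb R^N$ are standard Gaussian, and $\langle\cdot\rangle$ denotes the average over them. Labels are
\[
y=\sum_{m=1}^M g(\nu_m)+\zeta,\qquad \nu_m=\frac{B_mx}{\sqrt N},\qquad \zeta\sim\mathcal N(0,\sigma^2),\quad\sigma>0 .
\]
The matrix $T=\langle\nu\nu^\top\rangle$ is positive definite with unit diagonal. The teacher's units may be correlated.

We call $g$ \emph{regular} if it is smooth and not affine, and each of its derivatives of order at least one is bounded. We call it \emph{generic} if, in addition, it is not of the form $c_1+c_2\erf(c_3z)$. Thus $\tanh$, softplus, GELU and SiLU are generic. By \emph{the error function} we mean $g(z)=\erf(z/\sqrt2)$, and by ReLU we mean $g(z)=\max(0,z)$.

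\subsection{The student is trained online with a schedule}

The student has $K=ZM$ hidden units. We write $\omega=1/Z$. Its output, residual and generalisation error are
\[
\phi(w,x)=\omega\sum_{k=1}^K g(\lambda_k),\qquad
\Delta=\phi(w,x)-\sum_m g(\nu_m),\qquad \epsilon_g=\tfrac12\langle\Delta^2\rangle ,
\]
where $\lambda_k=w_kx/\sqrt N$. Each sample is used once. Sample number $aN$, with $0\le a\le\alpha$, produces the update
\[
w_k\leftarrow w_k-\frac{\eta(a)}{\sqrt N}\,g'(\lambda_k)\,[\phi(w,x)-y]\,x .
\]
A \emph{schedule} is a measurable function $\eta:[0,\alpha]\to[0,\eta_{\max}]$. It may depend on $\alpha$, on $K$ and on all other parameters. For ReLU, the weights $w_k/Z$ form a network with unit output weights that is trained at rate $\eta/Z$. This is exactly the model of~\cite{Goldt}.

\subsection{The schedule controls a closed set of equations}

As $N\to\infty$, the overlaps $R_{kn}=\langle\lambda_k\nu_n\rangle$ and $Q_{ik}=\langle\lambda_i\lambda_k\rangle$ obey~\cite{Biehl,Saad,Goldt}
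\begin{equation}\label{eq:eom}
\frac{\dd R_{kn}}{\dd a}=-\eta\langle\Delta g_k'\nu_n\rangle,\qquad
\frac{\dd Q_{ik}}{\dd a}=-\eta\langle\Delta(g_i'\lambda_k+g_k'\lambda_i)\rangle
+\eta^2\langle(\Delta^2+\sigma^2)g_i'g_k'\rangle ,
\end{equation}
with $g_k'=g'(\lambda_k)$. The averages are over centred Gaussian fields with covariances $Q,R,T$. Convergence of SGD to~\eqref{eq:eom} on bounded time intervals is proved in~\cite{Goldt2} for constant $\eta$ and bounded $g$ with two bounded derivatives. \emph{All our theorems are statements about}~\eqref{eq:eom}. The limit $N\to\infty$ is thus taken before $K$ and $\alpha$ are varied.

\subsection{The student starts as a widened copy of a small network}

Fix a \emph{base network} $w^0_1,\dots,w^0_M$, specified by its overlaps. Divide the student's units into $M$ groups of size $Z$, and start each unit $k$ of group $m$ at
\begin{equation}\label{eq:init}
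w_k=w^0_m+\sqrt d\,\tilde w_k ,
\end{equation}
where $d>0$ and the $\tilde w_k$ are independent standard Gaussian vectors. This is the widening operation of~\cite{Net2Net}. For $M=1$ and $w^0=0$ it is random initialisation with variance $d$.

For regular $g$, we call $w^0$ \emph{admissible} if the gradient flow of $\epsilon_g$ for the $M$-unit student, started at $w^0$, converges to $B$. Every $w^0$ close enough to $B$ is admissible, by Lemma~\ref{lem:normal} below. So is $w^0=0$ when $M=1$ and $g'>0$. Indeed, the flow then stays on the line $w=UB$, and $\dot U=\langle(g(\nu)-g(U\nu))g'(U\nu)\nu\rangle>0$ for $0\le U<1$.

For ReLU, \emph{admissible} means one of these two cases: $w^0$ is sufficiently close to $B$, or $M=1$ and $w^0=0$.

\section{Optimal generalisation of over-parameterised students}\label{sec:results}

Let $J_{mn}=\langle g'(\nu_m)g'(\nu_n)\rangle$, and let $\kappa>0$ be the smallest eigenvalue of $J$. Our uniform upper bounds use a schedule that is constant for half of the data and then decays:
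\begin{equation}\label{eq:schedule}
\eta(a)=\frac{1}{\alpha^{q}+\kappa\,(a-\alpha/2)_+},\qquad
q=\begin{cases}1/2&\text{for regular }g,\\ 2/3&\text{for ReLU.}\end{cases}
\end{equation}
It does not depend on the width.

\subsection{Generic and ReLU networks learn at the same rate at every width}

\begin{theorem}\label{thm:free}
Let $g$ be generic or ReLU, and let $w^0$ be admissible. For every sufficiently small $d>0$ there are constants $C$ and $\alpha_0$, independent of $Z$, such that the schedule~\eqref{eq:schedule} gives
\[
\epsilon_g(\alpha)\le \frac C\alpha\qquad\text{for all }Z\ge2\text{ and }\alpha\ge\alpha_0 .
\]
\end{theorem}

\subsubsection{Discussion}

The theorem allows $K\gg\alpha$, where the student has far more weights than samples. It uses neither weight decay nor averaging of iterates.

The mechanism is easiest to see in the time $t=\int\eta\,\dd a$. For generic $g$, the error has two parts. The mean of each group fluctuates around its teacher unit. These fluctuations relax quickly and contribute an error of order $\eta$. The units also spread around their mean with some variance $s$, which contributes an error of order $s^2$. The spread relaxes slowly, roughly as
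\begin{equation}\label{eq:sketch}
\dot s=-\bar\Lambda s^2+\gamma\sigma^2\eta\, s .
\end{equation}
The noise term is proportional to $s$, because all units see the same samples and identical units receive identical updates. A learning rate $\alpha^{-1/2}$ therefore brings $s$ down to order $\alpha^{-1/2}$, even though the total error is still of order $\alpha^{-1/2}$. The decay phase then removes the fluctuations of the means before $s$ has time to change. The bound is uniform because $\bar\Lambda$ stays bounded away from zero as $Z\to\infty$.

\subsection{Error-function networks show double descent}

\begin{theorem}\label{thm:erf}
Let $g$ be the error function and $Z\ge2$.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $T$, such that for every $w^0$, every $d\in(0,1]$, every $\alpha>0$ and every bounded schedule,
\[
\epsilon_g(\alpha)\ge c\,\min\Bigl(\frac{\sigma^2Z}{\alpha},\frac{d^2}{Z}\Bigr).
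\]
\item[(b)] Let $w^0$ be admissible and $d>0$ sufficiently small. There are $C$ and $\alpha_0$, independent of $Z$, such that for $\alpha\ge\alpha_0$ the schedule~\eqref{eq:schedule} gives
\[
\epsilon_g(\alpha)\le C\Bigl[\frac1\alpha+\min\Bigl(\frac Z\alpha,\frac1Z\Bigr)\Bigr].
\]
\end{enumerate}
\end{theorem}

\subsubsection{Discussion}

The bounds match up to constants for $2\le Z\le\alpha$. The optimal error is of order $1/\alpha$ for bounded $Z$, rises to order $\alpha^{-1/2}$ at $Z\asymp\sqrt\alpha$, and is again $O(1/\alpha)$ for $Z\ge\alpha$.

The usual double descent peaks where the numbers of weights and samples are comparable~\cite{Belkin}; see~\cite{Liu} for random features trained by one-pass SGD. Here that point would be $K\asymp\alpha$. The peak of Theorem~\ref{thm:erf} comes much earlier and has another cause. A Gaussian average of error functions is again an error function, so a large group can hide its spread by rescaling its mean. The force that contracts the spread is then only of order $1/Z$. Once $Z\gg\sqrt\alpha$, the data no longer suffice to contract it appreciably. What remains is the randomness of the initial weights, which averages out as $1/Z$, as in~\cite{Geiger}.

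The infinitesimal form of this property is $g''(z)=-zg'(z)$. A similar identity causes anomalous estimation rates in Gaussian mixtures~\cite{Ho}. Lemma~\ref{lem:nondeg} shows that among regular activations only the error-function family can hide its spread. The activation most often used in this literature is therefore atypical for questions about width.

\subsection{The optimal learning curve can be computed exactly}

Let $g$ be regular. For an $M\times M$ matrix $\rho$, put
\[
f_\rho=\sum_{m,n}\rho_{mn}\,g'(\nu_m)\,\nu_n .
\]
These functions form the space $\mathcal F\subset L^2$ of first-order changes of the teacher's output when its weights move within their own span. Let $\Gamma$ be the Gram matrix of the components of $g''(\nu_1),\dots,g''(\nu_M)$ orthogonal to $\mathcal F$. Define
\begin{equation}\label{eq:gamma}
\beta=\langle g''(\nu_1)^2\rangle,\quad
\psi=\langle\nu_1g'(\nu_1)g''(\nu_1)\rangle,\quad
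\gamma_m=2\beta-\psi-\tfrac12\sum_n\Gamma_{mn}+\langle f_*\,g''(\nu_m)\rangle ,
\end{equation}
where $f_*\in\mathcal F$ is determined by $\langle f_*f_\rho\rangle=\psi\tr(\rho T)$ for all $\rho$. Finally, let
\[
\mathcal K(u)=\tr\bigl(J^2e^{-2uJ}\bigr),\qquad S=\Bigl(\int_0^\infty\sqrt{\mathcal K(u)}\,\dd u\Bigr)^2 .
\]

We call the problem \emph{symmetric} if $T$ and the overlaps of $w^0$ are invariant under simultaneous permutations of the labels $1,\dots,M$. This is automatic for $M=1$, and it allows the orthonormal teacher of~\cite{Goldt}. In the symmetric case all rows of $\Gamma$ have the same sum $\bar\Gamma$, and all $\gamma_m$ have the same value $\gamma$.

\begin{theorem}\label{thm:exact}
Let $g$ be generic or the error function. Suppose that the problem is symmetric, $w^0$ is admissible and $d>0$ is sufficiently small. For every $Z\ge1$ there is $\eta_0(Z)>0$ such that, whenever $0<\eta_{\max}\le\eta_0(Z)$,
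\[
\lim_{\alpha\to\infty}\frac{2\alpha}{\sigma^2}\,\epsilon^{\mathrm{opt}}(\alpha,K)=\bigl(\sqrt S+\sqrt\Pi\bigr)^2,
\qquad
\Pi=\frac{\max(\gamma,0)\,L}{4\beta+2\bar\Gamma L/M}.
\]
For generic $g$ we have $\bar\Gamma>0$, so $\Pi$ is bounded in $L$. For the error function, $\Pi=L$.
\end{theorem}

\subsubsection{Discussion}

For $M=1$ we have $S=1$. An error-function student with small random initial weights therefore has
\[
\epsilon^{\mathrm{opt}}\sim\frac{\sigma^2}{2\alpha}\bigl(1+\sqrt{K-1}\bigr)^2 .
\]
A single surplus unit quadruples the amount of data needed for a given small error.

The square roots appear because two tasks compete for the samples. Spending $\alpha_1$ on contracting the spread leaves an error $\sigma^2\Pi/(2\alpha_1)$. Spending $\alpha_2$ on quieting the group means leaves $\sigma^2S/(2\alpha_2)$. The tasks need learning rates of different orders, so $\alpha_1+\alpha_2\le\alpha$. For $\gamma>0$, an asymptotically optimal schedule first follows $\eta(a)\approx(2\gamma\sigma^2a)^{-1/2}$. It then decays rapidly over the last fraction $\sqrt S/(\sqrt S+\sqrt\Pi)$ of the data.

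The coefficient $\gamma$ combines the noise injected directly into the spread with a drift caused by the fluctuations of the means. The latter is the label-noise drift of~\cite{Blanc,LWA}. If $\gamma<0$, noise pulls the copies together, as in the stochastic collapse of~\cite{Chen}. Theorem~\ref{thm:exact} shows that for $\gamma\le0$ the surplus units cost nothing at leading order.

\section{Discussion}\label{sec:discussion}

\subsection{SGD with mini-batches}

Averaging the gradient over $b$ samples, with $b$ fixed as $N\to\infty$, divides the drift per sample by $b$ and the noise term per sample by $b^2$. In~\eqref{eq:eom} this replaces $\eta$ by $\eta/b$. Our lower bounds therefore also apply to the equations with joint schedules for learning rate and batch size.

\subsection{The initial condition}

For $M\ge2$, a completely random start makes all $K$ units exchangeable, and~\eqref{eq:eom} preserves this symmetry. The initial condition must break it if the units are to specialise. The start~\eqref{eq:init} does so by assigning the units to groups. We do not analyse the escape from the unspecialised plateau at finite $N$, nor starts whose units are not exchangeable within groups.

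\subsection{The output weights}

For smooth activations, the output weights $1/Z$ let every student unit take part in fitting the teacher. With the unit output weights of~\cite{Goldt}, surplus sigmoidal units must vanish or cancel instead, and our theorems do not describe that case. For ReLU the two conventions are equivalent.

\section{Concluding perspectives}\label{sec:conclusion}

For widened students in the limit of large input dimension, the trade-off between learning rate, width and data has a sharp answer. With generic smooth activations and with ReLU, a suitable schedule keeps the error at order $1/\alpha$ however wide the student is. With the error function, a cost linear in $L$ survives every schedule until $K\asymp\sqrt\alpha$, and beyond that point further widening helps. Extending these statements to finite $N$, to fully random starts with $M\ge2$ and to several passes through the data remains open.

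\clearpage
\appendix
\begin{center}\LARGE\textbf{APPENDICES}\end{center}

\section{Reduction of the equations of motion}\label{app:reduce}

The equations~\eqref{eq:eom} and the start~\eqref{eq:init} are invariant under permutations within each group, and hence so is the solution. A Gaussian law with this symmetry can be written, for $k$ in group $m$, as
\[
\lambda_k=\bar\lambda_m+\delta_k,\qquad \bar\lambda=U\nu+\chi,\qquad \delta_k=\sqrt{s_m}\,(z_k-\bar z_m).
\]
Here $\nu$, $\chi\sim\mathcal N(0,P)$ and the standard Gaussians $z_k$ are independent, and a bar denotes a group average. The state consists of two $M\times M$ matrices, $U$ and $P\succeq0$, and a vector $s\ge0$. We write
\[
v_m=\langle\delta_k^2\rangle=(1-\omega)s_m,\qquad Q_m=\langle\lambda_k^2\rangle .
\]
Initially $U=U^0$, $P=P^0+\omega dI$ and $s_m=d$, where $(U^0,P^0)$ describes $w^0$. For $Z=1$ we set $s\equiv0$.

For distinct units $i,k$ of group $m$, define
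\[
D_m=\langle\Delta g''(\lambda_i)\rangle,\qquad
j_m=\frac{\langle(g_i'-g_k')^2\rangle}{2s_m},\qquad
b_m=\frac{\langle(\Delta^2+\sigma^2)(g_i'-g_k')^2\rangle}{2s_m}.
\]
Let $G_m$ be the average of $g_k'$ over group $m$, and let $H=\langle GG^\top\rangle+\diag D$. A dot denotes differentiation with respect to $t=\int\eta\,\dd a$. Then
\begin{align}
\dot U&=-\langle\Delta G\nu^\top\rangle T^{-1},\label{eq:U}\\
\dot P&=-HP-PH+\eta\langle(\Delta^2+\sigma^2)GG^\top\rangle,\label{eq:P}\\
\dot s_m&=s_m\,(-2D_m-2\omega s_mj_m+\eta b_m).\label{eq:s}
\end{align}
Equation~\eqref{eq:U} is the group average of the equation for $R$. For~\eqref{eq:P}, subtract $UTU^\top$ from the group average of $Q$ and integrate by parts in $\chi$, which gives $\langle\Delta G\chi^\top\rangle=HP$. For~\eqref{eq:s}, note that $s_m=\frac12\langle(\lambda_i-\lambda_k)^2\rangle$. The field $\lambda_i-\lambda_k$ has covariance $s_m$ with $\lambda_i$, $-s_m$ with $\lambda_k$ and zero with all other student and teacher fields. Integration by parts gives
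\[
\langle\Delta(g_i'-g_k')(\lambda_i-\lambda_k)\rangle=s_m\,(2D_m+2\omega s_mj_m).
\]

In~\eqref{eq:U}--\eqref{eq:s} we allow any measurable control $\eta(t)\in[0,\eta_{\max}]$. The value $\eta=0$ gives gradient flow, along which $\epsilon_g$ does not increase. A schedule spends at least $\int\dd t/\eta$ of its budget on a given interval of $t$, with equality if it never vanishes.

In the time $t$, the schedule~\eqref{eq:schedule} reads
\begin{equation}\label{eq:sched-t}
\eta(t)=\alpha^{-q}e^{-\kappa(t-t_1)_+},\qquad t_1=\tfrac12\alpha^{1-q}.
\end{equation}
It ends at a time $t_2>t_1$ with $\eta(t_2)\le2/(\kappa\alpha)$.

\section{Expansion around the teacher}\label{app:local}

In this appendix $g$ is regular, and constants depend only on $g,T,\sigma$. Put
\[
\rho=U-I,\qquad \xi=(\rho,P),\qquad r=|\xi|+|s|,\qquad
h_s=\tfrac12(1-\omega)\sum_m s_mg''(\nu_m).
\]

\begin{lemma}\label{lem:nondeg}
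The matrix $J$ is positive definite, and $\rho\mapsto f_\rho$ is injective. If $g$ is generic, then $s^\top\Gamma s\ge c|s|^2$ for all $s\ge0$. If $g$ is the error function, then $\Gamma=0$ and $\gamma_m=4\beta$.
\end{lemma}

\begin{proof}
Since $T\succ0$, an almost sure identity between continuous functions of $\nu$ holds on all of $\mathbb R^M$. As $g'$ is not constant, the functions $g'(\nu_m)$ are linearly independent, so $J\succ0$.

Suppose that $\sum_ms_mg''(\nu_m)=f_\rho$ with $s\ge0$. Applying $\partial_m\partial_n$ for $m\ne n$ gives $\rho_{mn}g''(\nu_m)+\rho_{nm}g''(\nu_n)=0$. The function $g''$ is not constant, because $g'$ is bounded and not constant. Hence $\rho$ is diagonal. Separating variables, we find
\[
s_mg''(z)-\rho_{mm}zg'(z)=s_mg''(0)\quad\text{for all }z,\qquad g''(0)\sum_ms_m=0 .
\]
If $s=0$, this gives $\rho=0$. Otherwise $g''(0)=0$, and an index with $s_m>0$ gives $g''=c_0zg'$ for some $c_0$. Then $g'\propto e^{c_0z^2/2}$, and regularity forces $c_0<0$. So $g$ is not generic. For generic $g$ we conclude that $s^\top\Gamma s>0$ for all non-zero $s\ge0$, and compactness gives the bound.

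For the error function, $g''(\nu_m)=-\nu_mg'(\nu_m)\in\mathcal F$. Thus $\Gamma=0$, $\psi=-\beta$ and $\langle f_*g''(\nu_m)\rangle=-\psi=\beta$, so $\gamma_m=4\beta$.
\end{proof}

Each average in~\eqref{eq:U}--\eqref{eq:s}, and $\epsilon_g$ itself, is a combination of Gaussian expectations that involve $\nu$ and at most four student fields. The total absolute weight of the combination is bounded uniformly in $Z$. The covariances are polynomials in $(U,P,s)$ with bounded coefficients. A derivative of a Gaussian expectation with respect to its covariance is an expectation of second derivatives of the integrand. All these averages are therefore smooth up to the boundary of $\{P\succeq0,\,s\ge0\}$, with derivatives bounded on bounded sets \emph{uniformly in $Z$}. The same holds for $j_m$ and $b_m$, whose numerators vanish at $s_m=0$.

\begin{lemma}\label{lem:normal}
Let $\Lambda=(1-\omega)\Gamma+2\omega\beta I$. There are linear maps $\mathcal L,\mathcal B$, a vector $\xi_1$ and linear forms $\ell_m$, all bounded uniformly in $Z$, with the following properties. The map $\mathcal L$ is independent of $Z$ and has positive spectrum. For $r\le1$ and $\eta\le1$, with $\hat s_m=s_me^{\ell_m\xi}$,
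\begin{align}
\dot\xi&=-\mathcal L\xi+\mathcal Bs+\eta\sigma^2\xi_1+O(r^2+\eta r),\label{eq:xi}\\
\dot P&=-JP-PJ+\eta\sigma^2J+O(r|P|+r\eta),\label{eq:Plin}\\
\tfrac{\dd}{\dd t}\log\hat s_m&=-(\Lambda s)_m+\eta\sigma^2\gamma_m+O(r^2+\eta r),\label{eq:shat}\\
\epsilon_g&=\tfrac12\tr(JP)+\tfrac12\langle(f_\rho+h_s)^2\rangle+\tfrac14\omega(1-\omega)\beta|s|^2+O(r|P|+r^3).\label{eq:loss}
\end{align}
The sum of the two quadratic terms in~\eqref{eq:loss} is at least $\frac18(1-\omega)s^\top\Lambda s$, with equality at $\xi=\mathcal L^{-1}\mathcal Bs$.
\end{lemma}

\begin{proof}
At $r=0$ we have $\Delta=0$, $H=J$, $j_m=\beta$ and $b_m=\sigma^2\beta$. Taylor's theorem gives~\eqref{eq:xi} and~\eqref{eq:Plin}. The map $\mathcal L$ is block triangular. Its diagonal blocks are $P\mapsto JP+PJ$ and
\[
\mathcal A\rho=\langle f_\rho\, g'(\nu)\nu^\top\rangle T^{-1}.
\]
Since $\tr((\mathcal A\rho)T\tilde\rho^\top)=\langle f_\rho f_{\tilde\rho}\rangle$, the map $\mathcal A$ is self-adjoint and positive definite for the norm $|\rho|_T^2=\tr(\rho T\rho^\top)$. Hence $\mathcal L$ has positive spectrum.

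Let $\tilde\ell_m\xi$ be the part of $-2D_m$ that is linear in $\xi$, and set $\ell_m=\tilde\ell_m\mathcal L^{-1}$. Adding $\ell_m\dot\xi$ to $\dot s_m/s_m$ replaces $\xi$ in the linear terms by the rest point $\mathcal L^{-1}(\mathcal Bs+\eta\sigma^2\xi_1)$. It remains to evaluate $D_m$ there.

At the rest point, $P=pI$ with $p=\eta\sigma^2/2$. To first order, the conditional mean of $\Delta$ given $\nu$ is
\[
E=f_\rho+h_s+\tfrac p2\sum_ng''(\nu_n).
\]
The residual also contains the term $\sum_ng'(\nu_n)\chi_n$. It has no term linear in $\delta$, because $\bar\delta_m=0$. The linearised condition $\dot U=0$ thus says that $E+pf_*$ is orthogonal to $\mathcal F$. Therefore $E+pf_*$ is the component of $h_s+\frac p2\sum_ng''(\nu_n)$ orthogonal to $\mathcal F$. Using $\langle g'g'''\rangle=\psi-\beta$, we obtain to first order
\begin{align*}
D_m&=\langle Eg''(\nu_m)\rangle+p\langle g'g'''\rangle\\
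&=\tfrac12(1-\omega)(\Gamma s)_m+p\Bigl[\tfrac12\sum_n\Gamma_{mn}-\langle f_*g''(\nu_m)\rangle+\psi-\beta\Bigr].
\end{align*}
Substitution in~\eqref{eq:s} gives~\eqref{eq:shat}.

The linear part of $\epsilon_g$ is $\frac12\tr(JP)$. At $P=0$ we have, in $L^2$,
\[
\Delta=f_\rho+\tfrac12\sum_mg''(\nu_m)\,\overline{\delta^2}_m+O(r^{3/2}).
\]
The variables $\overline{\delta^2}_m$ are independent, with mean $(1-\omega)s_m$ and variance $2\omega(1-\omega)s_m^2$. This identifies the quadratic terms in $(\rho,s)$, and smoothness gives the remainder in~\eqref{eq:loss}. The quadratic terms are smallest when $f_\rho+h_s\perp\mathcal F$, which is the condition for the rest point with $p=0$.
\end{proof}

For the error function there is an exact version of~\eqref{eq:shat}. Since $\lambda g'(\lambda)=-g''(\lambda)$, equation~\eqref{eq:eom} gives $\dot Q_m=2D_m+\eta\langle(\Delta^2+\sigma^2)g_i'^2\rangle$. The term $D_m$ cancels against~\eqref{eq:s}. Hence $y_m\equiv s_me^{Q_m}$ satisfies, \emph{at every state and for every $\eta$},
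\begin{equation}\label{eq:exact}
\tfrac{\dd}{\dd t}\log y_m=-2\omega s_mj_m+\eta\bigl[b_m+\langle(\Delta^2+\sigma^2)g_i'^2\rangle\bigr].
\end{equation}

\begin{lemma}\label{lem:trap}
Let $\mu=1$ if $g$ is generic, and $\mu=\omega$ if $g$ is the error function. There are $r_0>0$, a Euclidean norm $X$ of $\xi$ and a function $V\asymp|s|$ such that, for $r\le r_0$ and $\eta\le1$, uniformly in $Z$,
\[
\dot V\le-c\mu V^2+C\eta V,\qquad
\dot X\le-cX+C(V+\eta),\qquad
\tr\dot P\le-\tfrac32\kappa\tr P+C\eta .
\]
\end{lemma}

\begin{proof}
The third inequality follows from~\eqref{eq:Plin}. Let $X^2$ be a quadratic Lyapunov function for $\dot\xi=-\mathcal L\xi$. Then~\eqref{eq:xi} gives the second inequality, and also
\begin{equation}\label{eq:X2}
\tfrac{\dd}{\dd t}X^2\le-c|\xi|^2+C(|s|^2+\eta^2).
\end{equation}
For the error function, take $V=\sum_my_m$ and use~\eqref{eq:exact} with $j_m\ge\beta/2$.

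For generic $g$ and $Z\ge2$, Lemma~\ref{lem:nondeg} and $\hat s_m=s_m(1+O(r))$ give $\hat s^\top\Lambda s\ge c|s|^2$ for small $r$. By~\eqref{eq:shat},
\[
\tfrac{\dd}{\dd t}\log\sum_m\hat s_m\le-c|s|+C(\eta+|\xi|^2).
\]
Take $V=e^{AX^2}\sum_m\hat s_m$. Choose $A$ so large that~\eqref{eq:X2} cancels the term $C|\xi|^2$, and then $r_0$ so small that $CA|s|^2\le c|s|/2$.
\end{proof}

We use two more facts repeatedly. First, if $\eta\le\bar\eta$ and $r\le r_0$ from a time $t_0$ on, comparison with $\dot u=-c\mu u^2$ gives
\begin{equation}\label{eq:Vbound}
V(t)\le\frac C\mu\Bigl(\bar\eta+\frac1{t-t_0}\Bigr).
\end{equation}
Second, let $w^0$ be admissible and $r_1>0$. There is a time $t_0$, depending on $w^0$ and $r_1$, such that
\begin{equation}\label{eq:enter}
r(t_0)\le r_1\quad\text{whenever $d$ and $\sup\eta$ are small enough, uniformly in $Z$.}
\end{equation}
Indeed, the solution with $d=0$ and $\eta=0$ is the gradient flow of the base network. It does not depend on $Z$ and converges to $r=0$. Gr\"onwall's inequality on $[0,t_0]$ then gives~\eqref{eq:enter}.

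\section{Proof of Theorem~\ref{thm:free} for generic activations}\label{app:generic}

The first part of this argument also applies to the error function. With $q=1/2$ and $\alpha$ large, the schedule~\eqref{eq:sched-t} has $\int\eta\,\dd t\le1$. As long as $r\le r_0$, Lemma~\ref{lem:trap} gives $V\le CV(t_0)$ and $X\le C(r(t_0)+\alpha^{-1/2})$. If $r_1$ in~\eqref{eq:enter} is small enough, the state therefore stays in $r\le r_0$ on $[t_0,t_2]$.

Since $\dot\eta\ge-\kappa\eta$, the ratio $\tr P/\eta$ has derivative at most $C-\frac\kappa2\tr P/\eta$. It is $O(\alpha^q)$ at $t_0$, and $t_1$ grows as a power of $\alpha$. Together with~\eqref{eq:Vbound}, this gives
\begin{equation}\label{eq:late}
|P|\le C\eta,\qquad |s|\le C\min\bigl(1,\mu^{-1}\alpha^{-1/2}\bigr)\qquad\text{on }[t_1/2,t_2].
\end{equation}

For generic $g$ we have $\mu=1$. The inequality for $X$ then gives $r(t_2)\le C\alpha^{-1/2}$, while $|P(t_2)|\le C/\alpha$. By~\eqref{eq:loss}, $\epsilon_g\le C(|P|+r^2)\le C/\alpha$. \qed

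\section{Proof of Theorem~\ref{thm:erf}}\label{app:erf}

\subsection{An exact decomposition of the error}

Condition on $(\nu,\chi)$. The groups are then independent, and the conditional mean of $g(\lambda_k)$ is $g(\lambda_m^{\mathrm{eff}})$, where $\lambda^{\mathrm{eff}}_m=\bar\lambda_m/\sqrt{1+v_m}$. Let $\epsilon^{\mathrm{eff}}$ be the error of the $M$-unit student with these fields. Let $c_{p,m}$ be the coefficients of $z\mapsto g(\bar\lambda_m+\sqrt{v_m}z)$ in the orthonormal Hermite basis.

Two distinct $\delta_k$ in one group have correlation $\varrho=-\omega/(1-\omega)\in[-1,0)$. The conditional variance of the group's output is thus $\sum_{p\ge1}(\omega+(1-\omega)\varrho^p)c_{p,m}^2$. Hence
\begin{equation}\label{eq:decomp}
\epsilon_g=\epsilon^{\mathrm{eff}}+\frac\omega2\sum_m\sum_{p\ge2}(1-\varrho^{p-1})\langle c_{p,m}^2\rangle,
\qquad
c_{2,m}=\frac{v_m}{\sqrt2\,(1+v_m)}\,g''(\lambda^{\mathrm{eff}}_m).
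\end{equation}
All weights $1-\varrho^{p-1}$ lie in $[0,2]$, and the one for $p=2$ is at least $1$. Taylor's theorem gives $\sum_{p\ge2}c_{p,m}^2\le Cv_m^2$.

\subsection{The lower bound}

\emph{No schedule contracts the spread quickly.} We have $b_m\ge\sigma^2j_m$, $j_m\le\sup|g''|^2\le1$ and $s_m\le y_m$. Returning to the sample time $a$ in~\eqref{eq:exact} and minimising over $\eta$,
\[
\frac{\dd\log y_m}{\dd a}\ge j_m(-2\eta\omega s_m+\eta^2\sigma^2)\ge-\frac{\omega^2y_m^2}{\sigma^2}.
\]
Since $y_m(0)\ge d$, every schedule satisfies
\begin{equation}\label{eq:ybound}
y_m(\alpha)^{-2}\le d^{-2}+2\omega^2\alpha/\sigma^2 .
\end{equation}

\emph{A small error controls the effective norms.} We claim that there is $\epsilon_1>0$, depending only on $T$, such that an $M$-unit student with error at most $\epsilon_1$ has all its field variances in $[\frac12,2]$.

Represent the $2M$ student and teacher fields by vectors $w\in\mathbb R^{2M}$, with the teacher's vectors fixed, and map each to $w/\sqrt{1+|w|^2}$. Call the images $u_m$ for the student and $u_m^*$ for the teacher. The average of a product of two units is $\frac2\pi\arcsin(u\cdot u')$~\cite{Biehl}. Expanding the arcsine, the error equals
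\[
\sum_{p\text{ odd}}a_p\Bigl\|\sum_mu_m^{\otimes p}-\sum_m(u^*_m)^{\otimes p}\Bigr\|^2,\qquad a_p>0,\quad\sum_p a_p<\infty .
\]
This is continuous on the product of the closed unit balls. If it vanishes, the measure $\sum_m(\delta_{u_m}-\delta_{-u_m})$ has the same moments as its counterpart for the teacher, so the two coincide. The points $\pm u_m^*$ are distinct, so the $u_m$ are a permutation of the $u_m^*$. The claim follows by compactness.

\emph{Conclusion.} If $\epsilon_g>\epsilon_1$, part (a) is immediate. Otherwise $\epsilon^{\mathrm{eff}}\le\epsilon_1$, so $\langle g''(\lambda_1^{\mathrm{eff}})^2\rangle\ge c$, and~\eqref{eq:decomp} gives
\[
\epsilon_g\ge c\,\omega\Bigl(\frac{v_1}{1+v_1}\Bigr)^2 .
\]
If $v_1\ge1$, this is at least $c\omega/4$, which suffices because $d\le1$. If $v_1<1$, then $Q_1\le2(1+v_1)+v_1\le5$, so $v_1\ge s_1/2\ge e^{-5}y_1/2$. Now~\eqref{eq:ybound} gives $\epsilon_g\ge c\,\omega\min(d^2,\sigma^2Z^2/\alpha)$. This proves (a).

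\subsection{The upper bound}

By Appendix~\ref{app:generic}, the state stays in $r\le r_0$ and satisfies~\eqref{eq:late}. We may take $r_0$ as small as we wish. Put $U^\circ(s)=\diag\sqrt{1+v_m}$ and $\tilde\rho=U-U^\circ(s)$.

At the state $(U^\circ(s),0,s)$ the effective student equals the teacher, so~\eqref{eq:decomp} gives $\langle\Delta^2\rangle\le C\omega|s|^2$. By the Cauchy--Schwarz inequality, both $D_m$ and the right-hand side of~\eqref{eq:U} are $O(\sqrt\omega|s|)$ there. Expanding around this state, we obtain
\[
\dot U=-\mathcal A\tilde\rho+O\bigl(r|\tilde\rho|+|P|+\sqrt\omega|s|\bigr),\qquad
|\dot s|\le C|s|\bigl(|\tilde\rho|+|P|+\sqrt\omega|s|+\eta\bigr).
\]
Since $|\dot U^\circ|\le C|\dot s|$, it follows that
\[
\tfrac{\dd}{\dd t}|\tilde\rho|_T\le-c|\tilde\rho|_T+C\bigl(|P|+\sqrt\omega|s|+\eta\bigr).
\]
By~\eqref{eq:late}, $|\tilde\rho(t_2)|^2\le C[1/\alpha+\min(1/Z,Z/\alpha)]$. Finally, $g$ is Lipschitz, so comparison with the same state gives $\epsilon_g\le C(|P|+|\tilde\rho|^2+\omega|s|^2)$. Evaluating this at $t_2$ proves (b). \qed

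\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix $Z$; constants may now depend on it. By symmetry all $s_m$ are equal. We write $s$ for their common value and $\hat s$ for $\hat s_1$. Put $\bar\Lambda=(1-\omega)\bar\Gamma+2\omega\beta>0$, so that
\[
\Pi=\frac{M(1-\omega)\max(\gamma,0)}{2\bar\Lambda}.
\]
The last two assertions of the theorem follow from Lemma~\ref{lem:nondeg}. For $Z=1$, omit the steps below that concern $s$.

Let $\eta_{\max}$ be small. By~\eqref{eq:enter} and Lemma~\ref{lem:trap}, every control keeps the state in $r\le r_0$ from $t_0$ on. By~\eqref{eq:Vbound} and the inequality for $X$, we can make $r$ as small as we like after a fixed time $t_0'$ by decreasing $\eta_{\max}$. The quadratic form in~\eqref{eq:loss} is positive definite. We may therefore assume that, for every control,
\begin{equation}\label{eq:coercive}
\epsilon_g\ge c\,(|P|+r^2)\qquad\text{for }t\ge t_0' .
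\end{equation}

\subsection{No schedule does better}

It suffices to consider a sequence of schedules with $\alpha\to\infty$ and final error $O(1/\alpha)$. Let $t_e$ be the final time.

We first show that $t_e\to\infty$. Otherwise, along a subsequence, continue with $\eta=0$ up to a fixed time $t'\ge t_0'$. The error does not increase, so $P(t')\to0$ by~\eqref{eq:coercive}. This contradicts $\tr\dot P\ge-C\tr P$ and $\tr P(0)\ge M\omega d$.

Fix $u_0>0$ and call $[t_e-u_0,t_e]$ the \emph{window}. Let $\alpha_2$ be the budget spent in the window, and let $\alpha_1=\alpha-\alpha_2$. By~\eqref{eq:coercive}, $|P(t_e)|+r(t_e)^2=O(1/\alpha)$. We also have $\tr\dot P\ge-C\tr P+c\eta$ and $|\dot r|\le C(r+\eta)$. Gr\"onwall's inequality, applied backwards from $t_e$, gives on the window
\begin{equation}\label{eq:window}
\sup|P|+\int\eta\,\dd t=O(1/\alpha),\qquad \sup r=O(\alpha^{-1/2}).
\end{equation}

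\emph{The group means.} Put $u=t_e-t$ and $I(u_0)=\int_0^{u_0}\sqrt{\mathcal K}\,\dd u$. We integrate~\eqref{eq:Plin} over the window, use~\eqref{eq:window}, and apply the Cauchy--Schwarz inequality with $\alpha_2\ge\int\dd u/\eta$:
\begin{equation}\label{eq:stiff}
\tr(JP(t_e))\ge\sigma^2\int_0^{u_0}\mathcal K(u)\,\eta\,\dd u-O(\alpha^{-3/2})
\ge\frac{\sigma^2I(u_0)^2}{\alpha_2}-O(\alpha^{-3/2}).
\end{equation}
If $\Pi=0$, then~\eqref{eq:loss} and $u_0\to\infty$ finish the lower bound. Assume from now on that $\gamma>0$ and $Z\ge2$.

\emph{The spread.} Let $Y=\hat se^{-AX^2}=s(1+O(r))$. For large $A$, equations~\eqref{eq:shat} and~\eqref{eq:X2} give
\[
\dot Y/Y\ge-\bar\Lambda Y+\gamma\sigma^2\eta-C(Y^2+\eta^2)\qquad(t\ge t_0).
\]
In sample time this becomes
\[
\frac{\dd Y^{-2}}{\dd a}\le\frac{2\eta}{Y^2}\bigl(\bar\Lambda Y+CY^2-\gamma\sigma^2\eta+C\eta^2\bigr).
\]
Take $C\eta_{\max}\le\gamma\sigma^2/2$. The right-hand side is then positive only if $\eta=O(Y)$, and in that case $C\eta^2=O(Y^2)$. Maximising the remaining quadratic in $\eta$ gives
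\[
\frac{\dd Y^{-2}}{\dd a}\le\frac{\bar\Lambda^2}{2\gamma\sigma^2}\,(1+CY)^2 .
\]
Let $\delta>0$. The last factor is at most $1+\delta$ whenever $Y^{-2}$ exceeds a constant depending on $\delta$. Also, $Y(t_0)$ is bounded below. At the start of the window we therefore have
\[
Y^{-2}\le\frac{\bar\Lambda^2}{2\gamma\sigma^2}(1+\delta)(\alpha_1+C_\delta).
\]
By~\eqref{eq:s} and~\eqref{eq:window}, $s$ changes by a factor $1+o(1)$ in the window, and $s/Y\to1$ there. Hence
\begin{equation}\label{eq:soft}
\tfrac18M(1-\omega)\bar\Lambda\,s(t_e)^2\ge(1-o(1))\,\frac{\sigma^2\,\Pi}{2(1+\delta)(\alpha_1+C_\delta)} .
\end{equation}

\emph{Sharing the budget.} Insert~\eqref{eq:stiff} and~\eqref{eq:soft} into Lemma~\ref{lem:normal}, and use $x_1^2/p_1+x_2^2/p_2\ge(x_1+x_2)^2/(p_1+p_2)$. We obtain
\[
\liminf\frac{2\alpha\,\epsilon_g}{\sigma^2}\ge\Bigl(I(u_0)+\sqrt{\Pi/(1+\delta)}\Bigr)^2 .
\]
Now let $u_0\to\infty$ and $\delta\to0$.

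\subsection{A schedule that attains the bound}

Fix $\gamma'>0$ with $\gamma'\ge\gamma$, and let $\Pi'$ be $\Pi$ with $\gamma'$ in place of $\gamma$. Split the budget as $\alpha_1=p\alpha$ and $\alpha_2=(1-p)\alpha$, with $p\in(0,1)$ fixed.

\emph{First phase.} Take $\eta=1/(\gamma'\sigma^2(t+t_*))$, with $t_*$ so large that $\eta\le\eta_{\max}$. The budget $\alpha_1$ is used up at a time $t_1$ with $t_1^2\sim2\alpha_1/(\gamma'\sigma^2)$. Lemma~\ref{lem:trap} gives $\frac{\dd}{\dd t}V^{-1}\ge c-C/(tV)$. Hence $V=O(1/t)$, and then $r=O(1/t)$. By~\eqref{eq:shat},
\[
\tfrac{\dd}{\dd t}\hat s^{-1}\ge\bar\Lambda-(t^{-1}+Ct^{-2})\,\hat s^{-1}.
\]
The integrating factor $te^{-C/t}$ gives $\hat s\le(2+o(1))/(\bar\Lambda t)$. Therefore
\begin{equation}\label{eq:phase1}
\tfrac18M(1-\omega)\bar\Lambda\,s(t_1)^2\le(1+o(1))\,\frac{\sigma^2\Pi'}{2\alpha_1}.
\end{equation}

\emph{Second phase.} Define $u_\alpha$ by $\mathcal K(u_\alpha)=1/\alpha$. Since $\sqrt{\mathcal K(u)}\asymp e^{-\kappa u}$, we have $u_\alpha\asymp\log\alpha$. Set $t_e=t_1+u_\alpha$ and
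\[
\eta(t_e-u)=\frac{I(u_\alpha)}{\alpha_2\sqrt{\mathcal K(u)}},\qquad0\le u\le u_\alpha .
\]
This spends exactly $\alpha_2$, and $\eta(t)\asymp\alpha^{-1/2}e^{-\kappa(t-t_1)}$.

Lemma~\ref{lem:trap} gives $r=O(\alpha^{-1/2})$ and $|P|=O(\eta)$ throughout this phase. By~\eqref{eq:s}, $s$ changes by a factor $1+o(1)$, and $\dot s=O(1/\alpha)$. The difference $\tilde\xi=\xi-\mathcal L^{-1}\mathcal Bs$ thus obeys $\dot{\tilde\xi}=-\mathcal L\tilde\xi+O(\eta+1/\alpha)$. As $u_\alpha\to\infty$, we get $\tilde\xi(t_e)=o(\alpha^{-1/2})$. Integration of~\eqref{eq:Plin} gives
\[
\tr(JP(t_e))=\sigma^2\int_0^{u_\alpha}\mathcal K\,\eta\,\dd u+O(\alpha^{-3/2})
=\frac{\sigma^2I(u_\alpha)^2}{\alpha_2}+O(\alpha^{-3/2}).
\]
Lemma~\ref{lem:normal} and~\eqref{eq:phase1} now yield
\[
\limsup\frac{2\alpha\,\epsilon_g}{\sigma^2}\le\frac S{1-p}+\frac{\Pi'}p .
\]
The infimum over $p$ is $(\sqrt S+\sqrt{\Pi'})^2$. Letting $\gamma'\downarrow\max(\gamma,0)$ completes the proof. \qed

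\section{Proof of Theorem~\ref{thm:free} for ReLU}\label{app:relu}

Let $\lambda,\lambda',\lambda''$ be centred jointly Gaussian fields, and let $\theta$ be the angle between the first two. The standard ReLU averages~\cite{Tian} are $\langle g'(\lambda)g'(\lambda')\rangle=(\pi-\theta)/2\pi$ and
\[
\langle g'(\lambda)g(\lambda')\lambda''\rangle=\frac{\pi-\theta}{2\pi}\langle\lambda'\lambda''\rangle
+\frac{\sin\theta}{2\pi}\sqrt{\frac{\langle\lambda'^2\rangle}{\langle\lambda^2\rangle}}\,\langle\lambda\lambda''\rangle .
\]
They replace the integrations by parts in Appendix~\ref{app:reduce}. Let $\theta_m$ be the angle between two units of group $m$, and let $\vartheta_m$ be the angle between such a unit and $B_m$. Then~\eqref{eq:U}--\eqref{eq:s} hold with $s_mj_m=\theta_m/2\pi$, and
\begin{align}
2\pi D_m&=(1-\omega)\sin\theta_m-\frac{\sin\vartheta_m}{\sqrt{Q_m}}+\text{cross terms},\label{eq:reluD}\\
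\dot U_m&=\frac{\pi-\vartheta_m}{2\pi}I_m-\Bigl[\frac12-\frac{(1-\omega)(\theta_m-\sin\theta_m)}{2\pi}-\frac{\sin\vartheta_m}{2\pi\sqrt{Q_m}}\Bigr]U_m+\text{cross terms}.\label{eq:reluU}
\end{align}
Here $U_m$ and $I_m$ are the $m$th rows of $U$ and $I$. The cross terms come from the groups and teacher units with labels $n\ne m$. Near $r=0$, the angles in them stay away from $0$ and $\pi$, because $T\succ0$. The cross terms are therefore smooth there, uniformly in $Z$, and they vanish at $r=0$.

\subsection{Dynamics near the teacher}

Restricting to the orthant where only $\nu_m$ is positive shows that $J\succ0$ and that $\rho\mapsto f_\rho$ is injective. So $\mathcal A$ is again positive definite.

Let $r\le r_0$ be small, and put $z=\max_m\sqrt{s_m}$. We have $\cos\theta_m=1-s_m/Q_m$, and $Q_m\sin^2\vartheta_m=v_m+P_{mm}+O(|\rho|^2)$. Both angles are thus $O(\sqrt r)$, and $H=J+O(\sqrt r)$. The displayed part of~\eqref{eq:reluU} equals $-\frac12\rho_m+O(r^{3/2})$, where $\frac12\rho_m$ is the contribution of group $m$ to row $m$ of $\mathcal A\rho$. Linearising the cross terms gives the other contributions. Hence
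\begin{equation}\label{eq:relu1}
\tr\dot P\le-\tfrac32\kappa\tr P+C\eta,\qquad
\dot\rho=-\mathcal A\rho+O\bigl(|P|+z^2+r^{3/2}\bigr).
\end{equation}
The same expressions for the angles, inserted in~\eqref{eq:reluD}, give
\[
2\pi D_m+\omega\theta_m\ge(\sqrt2-1)\sqrt{s_m}-C\bigl(\sqrt{|P|}+r\bigr).
\]
The event $g_i'\ne g_k'$ has probability $\theta_m/\pi$. It depends only on the polar angle of the input in one plane, so every field has a bounded second moment conditional on it. Thus $s_mb_m\le C\theta_m\le C\sqrt{s_m}$. Equation~\eqref{eq:s} and Young's inequality now give, for almost all $t$,
\begin{equation}\label{eq:relu2}
\dot z\le-cz^2+C\bigl(|P|+|\rho|^2+\eta\bigr).
\end{equation}

Put $Y=z+A|\rho|_T^2+A'\tr P$. Choose $A$ large, then $A'$ large, then $r_0$ small. Equations~\eqref{eq:relu1} and~\eqref{eq:relu2} give
\[
\dot Y\le-cY^2+C\eta .
\]
If $r(t_0)$ is small and $\alpha$ is large, the state therefore remains in $r\le r_0$. Since $\eta\le\alpha^{-2/3}$, we also get $Y\le C(\alpha^{-1/3}+1/(t-t_0))$. Here $t_1=\alpha^{1/3}/2$, so $z\le C\alpha^{-1/3}$ on $[t_1/2,t_2]$. On that interval $|P|\le C\eta$, exactly as in~\eqref{eq:late}. Then~\eqref{eq:relu1} gives $|\rho(t_2)|\le C\alpha^{-2/3}$.

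It remains to bound the error. We have
\[
|g(\bar\lambda_m+\delta_k)-g(\bar\lambda_m)-g'(\bar\lambda_m)\delta_k|\le|\delta_k|\,\mathbf 1\{|\bar\lambda_m|\le|\delta_k|\},
\]
and the right-hand side has second moment $O(z^3)$. Since $\bar\delta_m=0$ and $g$ is Lipschitz,
\[
\epsilon_g\le C\bigl(z^3+|P|+|\rho|^2\bigr),
\]
which is at most $C/\alpha$ at $t_2$. If $w^0$ is close to $B$, we take $t_0=0$ and are done.

\subsection{Reaching the teacher from small random weights}

Let $M=1$ and $w^0=0$, so that there are no cross terms. We must find a time $t_0$ at which $r$ is small, uniformly in $Z$. First set $\eta=0$, and write $w_\perp^2=v+P$. Then $Q=U^2+w_\perp^2$, $U(0)=0$ and $w_\perp(0)=\sqrt d$.

While $U\ge0$ we have $\vartheta\le\pi/2$, and~\eqref{eq:reluU} gives $\dot U\ge\frac14-\frac U2$. Hence $U\ge t/5$ for $t\le\frac12$, and $U\ge\frac1{10}$ afterwards. Both $\dot s/s$ and $\dot P/P$ are at most $-2D$. With $\sin\vartheta=w_\perp/\sqrt Q$, equation~\eqref{eq:reluD} gives
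\[
\dot w_\perp\le\frac{w_\perp^2}{2\pi(U^2+w_\perp^2)} .
\]
In particular $\dot w_\perp\le1/2\pi$, so $w_\perp\le4.2\sqrt d$ up to the time $20\sqrt d$. From then until $t=\frac12$ we have $\frac{\dd}{\dd t}w_\perp^{-1}\ge-25/(2\pi t^2)$, so
\[
\frac1{w_\perp}\ge\Bigl(\frac1{4.2}-\frac{25}{40\pi}\Bigr)\frac1{\sqrt d}\ge\frac1{26\sqrt d}.
\]
Afterwards $\frac{\dd}{\dd t}w_\perp^{-1}\ge-50/\pi$. On any fixed interval $[\frac12,t_0]$ and for small $d$, the quantities $w_\perp,\theta,\vartheta$ are thus $O(\sqrt d)$, and $\dot U=\frac12(1-U)+O(\sqrt d)$. Taking $t_0$ large and then $d$ small makes $r(t_0)$ as small as required.

Now fix $d$. Since $D\le1/2\pi$, both $s$ and $P$ decay at most exponentially. So on $[0,t_0]$ the variance $Q$ stays away from $0$, and the angles stay away from $0$ and $\pi$, uniformly in $Z$. For the upper bound on $\theta$, note that $1-\cos\theta=s/Q\le\frac32$ if $Z\ge3$, while $P$ is bounded below if $Z=2$. The $\eta$-independent part of the equations is therefore uniformly Lipschitz near these trajectories, and the remaining terms are $O(\eta)$. By Gr\"onwall's inequality, $r(t_0)$ is also small for $\eta=\alpha^{-2/3}$ and large $\alpha$. \qed

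\begin{thebibliography}{99}

\bibitem{Zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals. Understanding deep learning requires rethinking generalization. In \emph{ICLR}, 2017.

\bibitem{Goldt} S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala, and L.~Zdeborov\'a. Generalisation dynamics of online learning in over-parameterised neural networks. arXiv:1901.09085, 2019.

\bibitem{Biehl} M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A}, 28:643--656, 1995.

\bibitem{Saad} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 52:4225--4243, 1995.

\bibitem{Rattray} D.~Saad and M.~Rattray. Globally optimal parameters for on-line learning in multilayer neural networks. \emph{Phys. Rev. Lett.}, 79:2578, 1997.

\bibitem{Leen} T.~K. Leen, B.~Schottky, and D.~Saad. Two approaches to optimal annealing. In \emph{Advances in Neural Information Processing Systems 10}, 1998.

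\bibitem{Goldt2} S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala, and L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. In \emph{NeurIPS}, 2019. arXiv:1906.08632.

\bibitem{Richert} F.~Richert, R.~Worschech, and B.~Rosenow. Soft mode in the dynamics of over-realizable on-line learning for soft committee machines. arXiv:2104.14546, 2021.

\bibitem{Xu} W.~Xu and S.~S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. In \emph{COLT}, 2023.

\bibitem{Fatkhullin} I.~Fatkhullin, J.~Etesami, N.~He, and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L{}ojasiewicz inequality. In \emph{NeurIPS}, 2022.

\bibitem{Bordelon} B.~Bordelon and F.~Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

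\bibitem{Li} B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup--stable--decay. In \emph{COLT}, 2026. arXiv:2602.06797.

\bibitem{Net2Net} T.~Chen, I.~Goodfellow, and J.~Shlens. Net2Net: accelerating learning via knowledge transfer. In \emph{ICLR}, 2016.

\bibitem{Belkin} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116:15849, 2019.

\bibitem{Liu} F.~Liu, J.~A.~K. Suykens, and V.~Cevher. On the double descent of random features models trained with SGD. arXiv:2110.06910, 2021.

\bibitem{Geiger} M.~Geiger et al. Scaling description of generalization with number of parameters in deep learning. \emph{J. Stat. Mech.}, 023401, 2020.

\bibitem{Ho} N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.}, 44:2726--2755, 2016.

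\bibitem{Blanc} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. In \emph{COLT}, 2020.

\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.

\bibitem{Chen} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. In \emph{NeurIPS}, 2023.

\bibitem{Tian} Y.~Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. In \emph{ICML}, 2017.

\end{thebibliography}
\end{document}
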